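\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\eu}{\mathrm e}
\newcommand{\Mn}{\operatorname{M}_n(\R)}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{Signed Gaussian elimination for almost all signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract:}
{\em
A real $n\times n$ matrix $S$ and a vector $\hat c$ give rise to $2^n$ absolute value equations
$$z-S\Sigma|z|=\hat c,$$
one for each diagonal sign matrix $\Sigma$. The signed Gaussian elimination tries to solve such an equation at the price of one linear solve. Its known guarantees treat all $\Sigma$ alike. We ask how large $S$ may be if the elimination only has to succeed for almost all $\Sigma$.

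The admissible size is roughly replaced by its square root. For the largest entry of $S$ the threshold moves from the order $1/n$ to $1/\sqrt{2n\log n}$, and for the spectral norm from the order $n^{-1/2}$ to $n^{-1/4}$. Both new thresholds are sharp, including their constants. For the other $p$-norms, $1<p<\infty$, the threshold has order $n^{-1/(2p)}$. The guarantees hold for every matrix within the bounds and every right hand side, and the entrywise one does not require unique solvability. It cannot be improved by any pivot rule that fixes the sign of a variable before reading its column.
}

\medskip
\textbf{Keywords} Absolute value equation; Signed Gaussian elimination; Average case analysis; Sign-invariant model; Sharp threshold

\medskip
\textbf{MSC 2020} 65F05, \quad 68Q87, \quad 90C33

\section{Introduction and notation}

We write $\Mn$ for the real $n\times n$ matrices, $[n]$ for $\{1,\dots,n\}$, $e_j$ for the unit vectors and $\one$ for the vector of ones. The symbol $\|\cdot\|_p$ stands for both the vector norm and the operator norm it induces. Logarithms are natural. A \textit{signature} is a matrix $\Sigma=\diag(\sigma_1,\dots,\sigma_n)$ with all $\sigma_j\in\{-1,1\}$. Random signs and signatures are always uniformly distributed.

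For $S\in\Mn$ and $\hat c\in\R^n$, the \textit{absolute value equation} (AVE)
\begin{equation}\label{AVE}
z-S|z|=\hat c
\end{equation}
goes back to Rohn \cite{Roh89} and is equivalent to the linear complementarity problem (LCP) \cite{MM06}. It has exactly one solution for every $\hat c$ if and only if the \textit{sign-real spectral radius} $\rho_0^s(S)$ is less than one. This quantity is the largest modulus of a real eigenvalue of any $S\Sigma$; see \cite{Rum97} and \cite[Sec.~2]{Rad16}.

Radons \cite{Rad16} proposed a direct solver, the \textit{signed Gaussian elimination} (SGE). It finds the entry of largest modulus on the right hand side, guesses that the corresponding variable has the same sign, eliminates that variable, and repeats. He proved that every guess is right if $\|S\|_\infty<\frac12$, and that $\frac12$ cannot be increased; see also \cite{RR20}. More recently, Chen and Xia \cite{CX26} reached cubic cost for $\|S\|_\infty\le r$, with any fixed $r<1$, by a method that revises its signs.

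Neither $\rho_0^s$ nor any $p$-norm can tell $S$ from $S\Sigma$. Each of these results is therefore a statement about the worst member of the family
\begin{equation}\label{family}
z-S\Sigma|z|=\hat c,\qquad \Sigma\text{ a signature}.
\end{equation}
We ask instead: \textit{for which $S$ does the SGE solve almost all members of \eqref{family}, whatever $\hat c$ is?} The thresholds turn out to be the following.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
size of $S$ & all $\Sigma$ & almost all $\Sigma$\\ \hline
$\max_{i,j}|s_{ij}|$ & order $1/n$ & $1/\sqrt{2n\log n}$\\
$\|S\|_2$ & order $n^{-1/2}$ & $n^{-1/4}$\\
$\|S\|_p$, $1<p<\infty$ & order $n^{-1/p}$ & order $n^{-1/(2p)}$\\
$\|S\|_\infty$ & $1/2$ & $1/2$
\end{tabular}
\end{center}
The first line admits matrices for which $\|S\|_\infty$ and $\rho_0^s(S)$ grow like $\sqrt{n/\log n}$.

The question is prompted by a remark in \cite[Sec.~4.3]{Rad16}, which argues informally that wrong guesses should be rare on large random systems. We know of no theorem to that effect. Two lines of work are close. First, substituting $\Sigma z$ for $z$ turns \eqref{family} into the AVE with data $(\Sigma S\Sigma,\Sigma\hat c)$. So ours is a sign-invariant model, of the kind in which Adler and Megiddo \cite{AM85} and Todd \cite{Tod86} proved quadratic bounds on the expected number of simplex and Lemke pivots. These bounds need no smallness assumption, but they amount to $\mathcal O(n^4)$ operations, and Lemke's method may stop without a solution. Second, Bizeul and Najim \cite{BN19} showed for matrices $A$ with independent standard Gaussian entries that the solution of the \textit{linear} system $x=\one+aAx$ ceases to be positive at $a=1/\sqrt{2n\log n}$. Our constant has the same origin, the maximum of $n$ nearly Gaussian sums. Here, however, the matrix is arbitrary apart from $n$ random signs, and $n$ adaptively chosen Schur complements have to be controlled.

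We use the following description of the SGE for \eqref{family}. Start with $D_0=\mathbf 0$ and $J_0=[n]$. Given a diagonal matrix $D_k$ and the set $J_k$ of remaining indices, put
$$x^k=(I-SD_k)^{-1}\hat c,\qquad G_k=(I-SD_k)^{-1}S,\qquad \theta_k=\max_{j\in J_k}|x^k_j|,$$
with $\theta_n=0$. For $k<n$, choose $j_k\in J_k$ and a sign $\tau_k$ with $\tau_kx^k_{j_k}=\theta_k$. Ties are broken by any deterministic rule based on the run so far. Then set
$$D_{k+1}=D_k+\sigma_{j_k}\tau_k\,e_{j_k}e_{j_k}^T,\qquad J_{k+1}=J_k\setminus\{j_k\}.$$
The output is $x^n$. To recognize the algorithm of \cite{Rad16}, let $P_k$ be the coordinate projection onto $J_k$. Replacing $|z_{j_t}|$ by $\tau_tz_{j_t}$ for all $t<k$ transforms \eqref{family} into $z-G_k\Sigma P_k|z|=x^k$. The rows of this system with index in $J_k$ are the reduced system after $k$ elimination steps.

We call the run \textit{correct} if all $I-SD_k$ are regular and $\tau_kx^n_{j_k}\ge0$ for all $k<n$. In that case $D_nx^n=\Sigma|x^n|$, so $x^n$ solves \eqref{family}. If $S$ is regular, only correct runs return a solution. A run without singular $I-SD_k$ is certainly correct if
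\begin{equation}\label{goal}
\|x^n-x^k\|_\infty\le\theta_k\qquad\text{for all }k<n.
\end{equation}

Should some $I-SD_k$ be singular, we continue formally with the smallest remaining index and the sign $+1$. Thus $D=\diag(d_1,\dots,d_n):=D_n$ is always defined. For random $\Sigma$, let $\mathcal F_k$ be the $\sigma$-algebra generated by $\sigma_{j_0},\dots,\sigma_{j_{k-1}}$. It determines $D_k$, $J_k$, $j_k$ and $\tau_k$. Everything below rests on one elementary fact, which has a counterpart in the theory of random-turn games \cite{PSSW07}.

\begin{proposition}\label{uniform}
The map $\Sigma\mapsto D$ permutes the signatures. For random $\Sigma$, and conditionally on $\mathcal F_k$, the $d_j$ with $j\in J_k$ are independent random signs.
\end{proposition}
\begin{proof}
From $D$ we recover $\sigma_{j_0}=\tau_0d_{j_0}$, hence $j_1$ and $\tau_1$, hence $\sigma_{j_1}$, and so on. So the map is injective. An atom of $\mathcal F_k$ consists of the $2^{n-k}$ signatures with prescribed entries outside $J_k$. It is mapped into, and therefore onto, the set of the $2^{n-k}$ signatures that agree with $D_k$ outside $J_k$.
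\end{proof}

Section 2 collects estimates for random signatures, and Section 3 contains the main theorem. Its entrywise part combines three points:
\begin{itemize}
\item The determinants in Cramer's rule are martingales along the run. This controls all reduced matrices at once, whatever the pivot order.
\item Over a short stretch of the run, $x^k$ moves by only a small fraction of $\theta_k$.
\item From each of a bounded number of checkpoints, the remaining motion is essentially linear in the remaining signs.
\end{itemize}
Section 4 gives a bound valid in every dimension and draws some consequences. Section 5 shows that the thresholds are sharp. A reader who is content with the order $1/\sqrt{n\log n}$ needs only \eqref{step}, inequality (A) and Proposition \ref{finite}.

\section{Random signatures}

We start with two update formulas. Suppose that $I-SD_k$ is regular, and let $j=j_k$ and $g=(G_k)_{jj}$ with $|g|<1$. Then $I-SD_{k+1}$ is regular. Since $d_j/(1-d_jg)=(d_j+g)/(1-g^2)$, the Sherman--Morrison formula reads
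\begin{equation}\label{step}
x^{k+1}-x^k=\frac{d_j+g}{1-g^2}\,x^k_j\,G_ke_j,\qquad
G_{k+1}-G_k=\frac{d_j+g}{1-g^2}\,G_ke_je_j^TG_k .
\end{equation}
The whole rest of the run is described by
\begin{equation}\label{restart}
x^n-x^k=(I-AD)^{-1}b-b,\qquad\text{where } A=G_kP_k,\quad b=P_kx^k,
\end{equation}
provided that $I-AD$ is regular. Indeed, $I-SD=(I-SD_k)(I-AD)$ and $AD(x^k-b)=\mathbf 0$. Here $\|b\|_\infty=\theta_k$. The products $AD$ and $Db$ involve only the $d_j$ with $j\in J_k$. By Proposition \ref{uniform} we may thus treat $D$ in \eqref{restart} as a fresh random signature, given $\mathcal F_k$.

The proposition also shows that $f(D_k)=\E[f(D)\mid\mathcal F_k]$ whenever $f$ is \textit{multi-affine}, that is, affine in each diagonal entry. For such $f$, the sequence $f(D_k)$ is a martingale.

For a random scalar $f$ let $\|f\|_{L^q}=(\E|f|^q)^{1/q}$. For a random vector we use the same symbol, with $\|f\|_\infty$ in place of $|f|$. We need three standard inequalities.
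\begin{itemize}
\item[(A)] \textit{Azuma--Hoeffding.} Let each $\zeta_t$ be a random sign independent of the past, let $\beta_t$ be determined by the past, and let $\sum_t\beta_t^2\le V$ always hold. Then $\Prob(|\sum_t\beta_t\zeta_t|>s)\le2\exp(-s^2/(2V))$.
\item[(B)] \textit{Bonami} \cite[Thm.~9.21]{OD14}. If $f$ is a polynomial of degree at most $m$ in independent random signs and $q\ge2$, then $\|f\|_{L^q}\le q^{m/2}\|f\|_{L^2}$.
\item[(D)] \textit{Doob.} If $M_0,\dots,M_n$ is a martingale in a finite-dimensional space with norm $\omega$, and $q\ge 1$, then $\Prob(\max_k\omega(M_k)>s)\le s^{-q}\,\E\,\omega(M_n)^q$.
\end{itemize}

The size of a matrix $A\in\Mn$ will be measured by
$$\nu(A)=\Big(\sum_jv_j^2\Big)^{1/2},\qquad\text{where } v_j=\max_i|a_{ij}| .$$
In the rest of this section $A$ and $b\in\R^n$ are arbitrary, $\nu=\nu(A)$, and $D$ is a random signature.

\begin{lemma}\label{linear}
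Let $2\le q\le\log n$, and let $u$ be a random vector independent of $D$. Then
$$\|ADu\|_{L^q}\le \eu\,\nu\sqrt{\log n}\,\max_j\|u_j\|_{L^q}.$$
\end{lemma}
\begin{proof}
Put $Q=\log n$, so that $n^{1/Q}=\eu$. For fixed $u$, (B) yields
$$\big(\E\|ADu\|_\infty^q\big)^{1/q}\le\Big(\sum_i\E|(ADu)_i|^Q\Big)^{1/Q}\le\eu\sqrt Q\,\Big(\sum_jv_j^2u_j^2\Big)^{1/2}.$$
Now take the $L^q$-norm with respect to $u$ and use the triangle inequality in $L^{q/2}$.
\end{proof}

A small value of $\nu$ does not make $\|A\|_2$ or $\|A\|_\infty$ small, so these norms give no control of the Neumann series of $(I-AD)^{-1}b$. We write this vector as $Y/F$ instead, where
$$F=\det(I-AD),\qquad Y=Y(D)=\adj(I-AD)\,b.$$
By Cramer's rule, $Y_i$ is the determinant of $I-AD$ with column $i$ replaced by $b$. Hence $F$ and $Y$ are multi-affine, and \textit{$Y_i$ does not depend on $d_i$}. The next proof is Fredholm's classical use of Hadamard's inequality, combined with the orthogonality of the terms in the expansion. For matrices with independent entries such orthogonality is exploited in \cite{BCG22}.

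\begin{lemma}\label{moments}
If $q\ge2$ and $\nu\sqrt q\le\frac14$, then for all $i\in[n]$
$$\|F-1\|_{L^q}\le4\nu\sqrt q,\qquad \|Y_i-b_i\|_{L^q}\le4\nu\sqrt q\,\|b\|_\infty .$$
\end{lemma}
\begin{proof}
Write $d^U=\prod_{j\in U}d_j$. Expanding the columns $e_j-d_jAe_j$ gives
$$F=\sum_{U\subseteq[n]}(-1)^{|U|}\det(A_{UU})\,d^U,\qquad
Y_i=\sum_{U\not\ni i}(-1)^{|U|}\det\begin{bmatrix}b_i&A_{iU}\\ b_U&A_{UU}\end{bmatrix}d^U .$$
The $d^U$ are orthonormal. By Hadamard's inequality, applied to columns, the part of $Y_i$ of degree $m$ has squared $L^2$-norm at most
$$(m+1)^{m+1}\|b\|_\infty^2\sum_{|U|=m}\prod_{j\in U}v_j^2\ \le\ \frac{(m+1)^{m+1}}{m!}\,\nu^{2m}\|b\|_\infty^2\ \le\ (2\nu)^{2m}\|b\|_\infty^2 .$$
For the last step, note that the fraction grows by the factor $(1+1/m)^{m+1}\le4$ from $m-1$ to $m$. By (B), the $L^q$-norm of this part is at most $(2\nu\sqrt q)^m\|b\|_\infty$. Summation over $m\ge1$ proves the bound for $Y_i$. For $F$, replace $(m+1)^{m+1}\|b\|_\infty^2$ by $m^m$.
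\end{proof}

If $\nu$ has order $1/\sqrt{\log n}$ and $q$ has order $\log n$, these bounds do not separate the linear part of $Y_i$ from the higher ones. For the sharp constant we have to estimate the nonlinear parts of all rows together. We adapt the familiar device of decoupling by random selectors (cf.\ \cite{dlPG99}).

\begin{lemma}\label{decouple}
If $2\le q\le\log n$ and $\nu\sqrt q\le\frac18$, then
$$\|Y-Fb-ADb\|_{L^q}\le44\,\nu^2\sqrt{q\log n}\,\|b\|_\infty .$$
\end{lemma}
\begin{proof}
Since $(I-AD)Y=Fb$, the vector in question equals $AD(Y-b)$. Let $\Xi=\diag(\xi_1,\dots,\xi_n)$ have independent entries, uniform in $\{0,1\}$ and independent of $D$. Put $u=Y(2\Xi D)-b$. As $Y$ is multi-affine, $\E_\Xi u=Y(D)-b$. As $u_j$ does not depend on $\xi_j$, we also have $\E_\Xi[2(1-\xi_j)u_j]=Y_j(D)-b_j$. Therefore
$$AD(Y-b)=2\,\E_\Xi\big[A(I-\Xi)Du\big].$$
Fix $\Xi$. Lemma \ref{moments}, applied to the matrix $2A\Xi$, gives $\|u_j\|_{L^q}\le8\nu\sqrt q\,\|b\|_\infty$. The vector $u$ depends only on the $d_j$ with $\xi_j=1$, and $A(I-\Xi)D$ only on the others. Thus Lemma \ref{linear} applies and gives
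$$\|A(I-\Xi)Du\|_{L^q}\le 8\eu\,\nu^2\sqrt{q\log n}\,\|b\|_\infty .$$
Average over $\Xi$ and use $16\eu<44$.
\end{proof}

\section{Main theorem}

\begin{theorem}\label{main}
Let $\varepsilon\in(0,1)$, $p\in(1,\infty)$ and $K\ge1$. There are $\lambda>0$ and $n_0$, depending only on these parameters, with the following property. Let $n\ge n_0$, $S\in\Mn$ and $\hat c\in\R^n$. Then the SGE is correct on \eqref{family} for all but at most $n^{-\lambda}2^n$ signatures $\Sigma$, provided that one of these conditions holds:
\begin{enumerate}
\item $\|S\|_p\le(1-\varepsilon)\,n^{-1/(2p)}$.
\item $|s_{ij}|\le(1-\varepsilon)/\sqrt{2n\log n}$ for all $i,j\in[n]$.
\item Every row of $S$ has Euclidean norm at most $(1-\varepsilon)/\sqrt{2\log n}$, and $\nu(S)\le K/\sqrt{\log n}$.
\end{enumerate}
\end{theorem}

The exceptional signatures may depend on $\hat c$. Throughout the proof $\Sigma$ is random and $n$ is large in terms of the fixed parameters.

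\subsection{Proof of 1.}

Here the random fluctuations are negligible. The limit is set by a systematic term of second order.

\begin{lemma}\label{drift}
Fix $p\in(1,\infty)$ and $C,\delta>0$. Let $\|A\|_p\le Cn^{-1/(2p)}$, $b\in\R^n$, and let $D$ be a random signature. For large $n$, with probability at least $1-n^{-2}$,
$$\Big|\big((I-AD)^{-1}b-b\big)_i-\sum_ja_{ij}a_{jj}b_j\Big|\le\delta\|b\|_\infty\qquad\text{for all }i\in[n].$$
\end{lemma}
\begin{proof}
We may assume $\|b\|_\infty=1$. Expand
$$(I-AD)^{-1}b-b=ADb+(AD)^2b+(I-AD)^{-1}(AD)^3b .$$
The last term has $p$-norm at most $2C^3n^{-3/(2p)}n^{1/p}\le\delta/2$. Entry $i$ of the first two terms equals $\sum_ja_{ij}a_{jj}b_j+f_i$, where
$$f_i=\sum_ja_{ij}b_jd_j+\sum_{j\ne l}a_{ij}a_{jl}b_l\,d_jd_l .$$
If $r$ is the largest Euclidean row norm of $A$, then $\E f_i^2\le r^2+2r^4$. With $1/p+1/p'=1$, every row has $p'$-norm at most $\|A\|_p$. H\"older's inequality gives
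$$r\le n^{\max(0,\,1/p-1/2)}\|A\|_p\le Cn^{-\kappa},\qquad \kappa=\min\Big(\frac1{2p},\ \frac12-\frac1{2p}\Big)>0 .$$
By (B) with $q=4/\kappa$ and Markov's inequality, $\Prob(|f_i|>\delta/2)=\mathcal O(n^{-4})$. Now sum over $i$.
\end{proof}

Under condition 1 all $I-SD_k$ are regular, and $\|G_k\|_p\le\|S\|_p/(1-\|S\|_p)$. Let $A$ and $b$ be as in \eqref{restart}. The rows of $A$ have $1$-norm at most $n^{1/p}\|A\|_p$, and $|a_{jj}|\le\|A\|_p$. Hence
$$\Big|\sum_ja_{ij}a_{jj}b_j\Big|\le n^{1/p}\|A\|_p^2\,\theta_k\le(1-\varepsilon)\theta_k .$$
Apply the lemma conditionally on $\mathcal F_k$, with $\delta=\varepsilon$. Each of the $n$ inequalities in \eqref{goal} fails with probability at most $n^{-2}$. This proves the first statement.

\subsection{Proof of 2. and 3.}

Condition 2 implies condition 3, so we assume the latter. From now on $\nu$ and the $v_j$ refer to $S$, and we may assume $\nu>0$. An event is called \textit{negligible} if its probability is $\mathcal O(n^{-\lambda})$, where $\lambda>0$ and the implied constant depend only on $\varepsilon$ and $K$. The sequences
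$$F_k=\det(I-SD_k),\qquad H_k=\adj(I-SD_k)\,S$$
are martingales, and $G_k=H_k/F_k$. Put $L=4\exp(3(32K)^2)$. We call the time $k$ \textit{tame} if
$$F_k\ge\tfrac12\qquad\text{and}\qquad|(G_k)_{ij}|\le Lv_j\quad\text{for all }i,j .$$

\begin{lemma}\label{tame}
Outside a negligible event, all times $0,\dots,n$ are tame.
\end{lemma}
\begin{proof}
Let $q=\log n/(32K)^2$, so that $\nu\sqrt q\le\frac1{32}$. Lemma \ref{moments} with $A=S$ and $b=Se_j$ gives $\|F_n-1\|_{L^q}\le\frac18$ and $\|(H_n)_{ij}\|_{L^q}\le2v_j$. By (D),
$$\Prob\Big(\max_k|F_k-1|>\tfrac12\Big)\le4^{-q},\qquad
\Prob\Big(\max_k|(H_k)_{ij}|>\tfrac L2v_j\Big)\le\Big(\frac4L\Big)^q=n^{-3}.$$
It remains to sum over $i$ and $j$.
\end{proof}

We measure the progress of the run by $V_k=\sum_{t<k}v_{j_t}^2$. This quantity increases from $0$ to $\nu^2$, and $V_{k+1}$ is determined by $\mathcal F_k$. Set
$$\delta=\varepsilon/4,\qquad R=\lceil288L^2K^2/\delta^2\rceil .$$

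\begin{lemma}\label{short}
Outside a negligible event, $\|x^l-x^k\|_\infty\le\delta\theta_k$ for all $k\le l$ with $V_l-V_k\le\nu^2/R$.
\end{lemma}
\begin{proof}
Fix $i$ and $k$, and condition on $\mathcal F_k$. Call $t\in\{k,\dots,n-1\}$ \textit{active} if $V_{t+1}-V_k\le\nu^2/R$ and if every $s\in\{k,\dots,t\}$ is tame and satisfies $\|x^s-x^k\|_\infty\le\delta\theta_k$. Whether $t$ is active is determined by $\mathcal F_t$.

For active $t$ we have $|x^t_{j_t}|\le2\theta_k$, because $j_t\in J_k$. Also, $g_t=(G_t)_{j_tj_t}$ satisfies $|g_t|\le Lv_{j_t}\le\frac12$. So \eqref{step} gives
$$x_i^{t+1}-x_i^t=(d_{j_t}+g_t)\beta_t,\qquad |\beta_t|\le3Lv_{j_t}\theta_k,$$
with $\beta_t$ determined by $\mathcal F_t$. For inactive $t$ put $\beta_t=g_t=0$. Then
$$\sum_t|g_t\beta_t|\le3L^2\nu^2\theta_k\le\tfrac\delta2\theta_k,\qquad\sum_t\beta_t^2\le9L^2\nu^2\theta_k^2/R .$$
By (A), for each $l>k$,
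$$\Prob\Big(\Big|\sum_{k\le t<l}\beta_td_{j_t}\Big|>\tfrac\delta2\theta_k\Big)\le2\exp\Big(-\frac{\delta^2R}{72L^2\nu^2}\Big)\le2n^{-4}.$$
The union of these events over $i,k,l$ is negligible. Suppose that none of them occurs and that all times are tame. Then the assertion follows by induction on $l$. Indeed, if it holds up to $l-1$ and $V_l-V_k\le\nu^2/R$, the times $k,\dots,l-1$ are all active, and the estimates above give it for $l$.
\end{proof}

\begin{lemma}\label{long}
Let $T\le n$ be a stopping time for $(\mathcal F_k)$. Outside a negligible event, $\|x^n-x^T\|_\infty\le(1-\varepsilon/2)\,\theta_T$.
\end{lemma}
\begin{proof}
Let $q=\mu^2\log n$, where the constant $0<\mu\le1/(8LK)$ will be chosen at the end. The constants $C_1,C_2$ below depend only on $K$. For a vector $\zeta$ of independent random signs, independent of $\Sigma$, define the matrix norm
$$\omega(M)=\big(\E_\zeta\|M\zeta\|_\infty^q\big)^{1/q}.$$

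\textit{Step 1: The reduced matrices stay close to $S$ in the norm $\omega$.}
With $A=S$ and $b=S\zeta$ we have $(H_n-F_nS)\zeta=Y-Fb$. Lemma \ref{linear} gives $\|b\|_{L^q}\le\eu K$, and (B) gives $\|b_j\|_{L^q}\le\nu\sqrt q\le K\mu$. We apply Lemma \ref{linear} once more, and Lemma \ref{decouple} for each fixed $\zeta$. With norms taken over both $D$ and $\zeta$, the result is
$$\|SDb\|_{L^q}\le\eu K^2\mu,\qquad\|Y-Fb-SDb\|_{L^q}\le44K^2\mu\cdot\eu K .$$
Thus $\E\,\omega(H_n-F_nS)^q\le(C_1\mu)^q$. By (D), except with probability $\eu^{-q}$, we have $\omega(H_k-F_kS)\le\eu C_1\mu$ for all $k$. Together with Lemma \ref{tame} this shows that, outside a negligible event,
\begin{equation}\label{width}
T\text{ is tame}\qquad\text{and}\qquad\omega(G_T-S)\le2\eu C_1\mu .
\end{equation}

\textit{Step 2: The rest of the run is almost linear.}
Condition on an atom of $\mathcal F_T$ on which \eqref{width} holds. Now let $A=G_TP_T$ and $b=P_Tx^T$, and let $F$ and $Y$ belong to this pair. By \eqref{restart}, if $F\ne0$,
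\begin{equation}\label{three}
F\cdot(x^n-x^T)=SDb+(G_T-S)Db+(Y-Fb-ADb).
\end{equation}
The function $y\mapsto\|(G_T-S)\diag(y)\zeta\|_{L^q}$ is convex. It takes the value $\theta_T\,\omega(G_T-S)$ at every vertex of the cube $[-\theta_T,\theta_T]^n$, which contains $b$. This value therefore bounds the $L^q$-norm of the second summand in \eqref{three}.

By tameness, $\nu(A)\le LK/\sqrt{\log n}$ and $\nu(A)\sqrt q\le\frac18$. So Lemmas \ref{moments} and \ref{decouple} give
$$\|F-1\|_{L^q}\le4LK\mu,\qquad \|Y-Fb-ADb\|_{L^q}\le44L^2K^2\mu\,\theta_T.$$
By Markov's inequality, except with probability $3\eu^{-q}$, we have $F\ge1-C_2\mu$, and the last two summands in \eqref{three} together have $\infty$-norm at most $C_2\mu\,\theta_T$.

For the first summand we use (A) and the bound on the rows of $S$:
$$\Prob\big(\|SDb\|_\infty>(1-\tfrac34\varepsilon)\theta_T\big)\le2n\exp\Big(-\frac{(1-\frac34\varepsilon)^2}{(1-\varepsilon)^2}\log n\Big).$$
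This is negligible as well. Outside these events,
$$\|x^n-x^T\|_\infty\le\frac{1-\frac34\varepsilon+C_2\mu}{1-C_2\mu}\,\theta_T .$$
Choosing $\mu\le\varepsilon/(8C_2)$ completes the proof.
\end{proof}

The bound of Lemma \ref{long} is too weak to be summed over all $n$ times. We use it only at the $R$ checkpoints
$$T_r=\max\{k\le n: V_k\le r\nu^2/R\},\qquad r\in[R].$$
These are stopping times, because $V_{k+1}$ is determined by $\mathcal F_k$. Moreover, $T_R=n$. Since $R$ does not depend on $n$, the conclusions of Lemmas \ref{tame} and \ref{short}, and of Lemma \ref{long} for all $T_r$, hold simultaneously outside a negligible event.

Given $k<n$, take the least $r$ with $T_r\ge k$ and write $T=T_r$. Then $V_k\ge(r-1)\nu^2/R$, so $V_T-V_k\le\nu^2/R$. Hence $\|x^T-x^k\|_\infty\le\delta\theta_k$. Since $J_T\subseteq J_k$, this also gives $\theta_T\le(1+\delta)\theta_k$. Altogether,
$$\|x^n-x^k\|_\infty\le\Big(\frac\varepsilon4+\Big(1-\frac\varepsilon2\Big)\Big(1+\frac\varepsilon4\Big)\Big)\theta_k=\Big(1-\frac{\varepsilon^2}8\Big)\theta_k .$$
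So \eqref{goal} holds. After decreasing $\lambda$ to absorb the implied constant, Theorem \ref{main} is proved.

\section{Further properties of the elimination}

\subsection{A bound for every dimension}

The number $n_0$ obtained above is enormous. If the sharp constant is given up, there is an explicit estimate.

\begin{proposition}\label{finite}
Let $0<\nu=\nu(S)\le\frac1{20}$. For every $n$ and $\hat c$, the SGE is incorrect on at most a fraction $4n^2\exp(-1/(35\nu^2))$ of the systems \eqref{family}.
\end{proposition}
\begin{proof}
Call $t$ \textit{safe} if for every $s\le t$ the matrix $I-SD_s$ is regular, $|(G_s-S)_{ij}|\le v_j$ for all $i,j$, and $\|x^s-x^k\|_\infty\le\theta_k$ for all $k\le s$. The time $0$ is safe, and if $n$ is safe, then \eqref{goal} holds.

We follow $2n^2$ sequences: the $(G_t)_{ij}$ for $t\ge0$, with scale $h=v_j$, and the $x_i^t$ for $t\ge k$, with scale $h=\theta_k$. Let $t<n$ be safe. Then $g_t=(G_t)_{j_tj_t}$ satisfies $|g_t|\le2v_{j_t}\le\frac1{10}$, so $I-SD_{t+1}$ is regular. By \eqref{step}, each sequence changes by $(d_{j_t}+g_t)\beta_t$, where
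$$|\beta_t|\le\frac{2v_{j_t}\cdot2h}{0.99}\le4.05\,v_{j_t}h.$$
Put $\beta_t=g_t=0$ at unsafe times. Then $\sum_t|g_t\beta_t|\le8.1\nu^2h\le0.03h$. If there is an unsafe time, then at the first such time some sequence has moved by more than its scale. For this sequence $|\sum_t\beta_td_{j_t}|>0.97h$. By (A), conditionally on the start of the sequence, this has probability at most $2\exp(-0.97^2/(2\cdot4.05^2\nu^2))\le2\exp(-1/(35\nu^2))$.
\end{proof}

\subsection{Random matrices}

Let $X$ be a bounded symmetric random variable of variance one, and let $\alpha>0$. We denote by $S_\alpha$ an $n\times n$ matrix whose entries are independent copies of $\alpha X/\sqrt{2n\log n}$. Its $\infty$-norm is typically of order $\sqrt{n/\log n}$.

\begin{corollary}\label{iid}
If $\alpha<1$ and $\hat c$ is independent of $S_\alpha$, then the SGE is correct on $z-S_\alpha|z|=\hat c$ with probability tending to one.
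\end{corollary}
\begin{proof}
Since $X$ is bounded, $\nu(S_\alpha)=\mathcal O(1/\sqrt{\log n})$. By Hoeffding's inequality, all rows have Euclidean norm at most $\frac{1+\alpha}2/\sqrt{2\log n}$ with probability tending to one. Now apply condition 3 of Theorem \ref{main} to $S_\alpha\Sigma$, which has the same law as $S_\alpha$.
\end{proof}

The remark in \cite{Rad16} draws $z$ at random and computes $\hat c$ from it. That makes $\hat c$ depend on the matrix, and we make no claim about this variant.

\subsection{Solvability}

Theorem \ref{main} is also an existence theorem. For instance, $S=a\one\one^T$ with $a=(1-\varepsilon)/\sqrt{2n\log n}$ satisfies condition 2, although $\rho_0^s(S)=na\to\infty$. For $\hat c=\one$ and $\Sigma=I$ the system \eqref{family} has no solution once $na\ge1$. Nevertheless almost all members of the family are solvable, and one elimination finds a solution.

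In the uniquely solvable case, the output has the right distribution even where the SGE is wrong.

\begin{proposition}
If $\rho_0^s(S)<1$, then the $2^n$ outputs of the SGE on \eqref{family} are a rearrangement of the $2^n$ solutions.
\end{proposition}
\begin{proof}
The matrix $I-SD$ is regular for every diagonal $D$ with $\|D\|_\infty\le1$ \cite[Thm.~2.1]{Rad16}. By Proposition \ref{uniform}, the outputs are the vectors $x(D)=(I-SD)^{-1}\hat c$, where $D$ runs through the signatures. For $\hat c$ outside finitely many hyperplanes, none of them has a zero entry. Then $x(D)$ is the unique solution of \eqref{family} for $\Sigma=D\diag(\operatorname{sign}x(D))$. This $\Sigma$ determines $x(D)$ and hence $D$, so the correspondence is bijective. (It is the outmap bijection of unique sink orientations \cite{SW01}.) The remaining $\hat c$ follow by continuity.
\end{proof}

\section{Sharpness of the bounds}

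The SGE chooses $j_k$ and $\tau_k$ as functions of $\hat c$ and of the columns $j_0,\dots,j_{k-1}$ of the system matrix. We call any pivot rule with this property \textit{blind}, and define correctness as before. Proposition \ref{uniform} holds for blind rules with the same proof. The next result shows that none of them has a larger threshold than the rule of the largest entry.

\begin{proposition}\label{blind}
If $\alpha>1$, then the probability that a blind rule is correct on $z-S_\alpha|z|=\one$ tends to zero, uniformly over all such rules.
\end{proposition}
\begin{proof}
We may run the rule on $S_\alpha\Sigma$ with an independent random $\Sigma$. By Proposition \ref{uniform}, $D$ is a random signature independent of $S_\alpha$. Hence $W=S_\alpha D$ has the same law as $S_\alpha$. Column $j_t$ of the system matrix is $\tau_tWe_{j_t}$. By induction, $j_k$ and $\tau_k$ are therefore functions of the columns $j_0,\dots,j_{k-1}$ of $W$. Given these columns, the other columns of $W$ are still independent, with their original law.

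Choose $\delta>0$ with $1+4\delta<\alpha$, and let $k=\lceil n/\log n\rceil$. Each of the following three events has probability tending to one.

First, $F=\det(I-W)$ is positive and
$$F\le1+\delta,\qquad\|Fx^n-F\one-W\one\|_\infty\le\delta .$$
This follows from Lemmas \ref{moments} and \ref{decouple} with $q=2$, applied conditionally on $S_\alpha$.

Second, $|\sum_{j\notin J_k}w_{ij}|\le\delta$ for all $i$. For fixed $i$ this is a sum of $k$ independent symmetric variables of size $\mathcal O(1/\sqrt{n\log n})$. By Hoeffding's inequality it exceeds $\delta$ in modulus with probability $\exp(-\Omega(\log^2n))$.

Third, there is a $t<k$ such that $i=j_t$ satisfies
$$\tau_t\sum_{j\in J_k}w_{ij}<-(1+4\delta).$$
Given the first $k$ pivot columns, these are $k$ independent events. Cram\'er's theorem \cite[Sec.~XVI.7]{Fel71} shows that a sum of $N$ independent copies of $X$ exceeds $u\sqrt N$ with probability $\exp(-(1+o(1))u^2/2)$, if $u\to\infty$ and $u=o(N^{1/6})$. So each of the events has probability $n^{-(1+4\delta)^2/\alpha^2+o(1)}$, and $k$ times this number tends to infinity.

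If all three events occur, then
$$\tau_tFx^n_{j_t}<(1+\delta)+\delta+\delta-(1+4\delta)<0 ,$$
and the sign $\tau_t$ is wrong.
\end{proof}

Take $X$ to be a random sign. By Fubini's theorem, for almost all matrices with entries $\pm\alpha/\sqrt{2n\log n}$ the SGE is incorrect for almost all $\Sigma$. Almost all of these matrices are regular \cite{Kom67}, so the output is then not a solution. Thus $1-\varepsilon$ cannot be replaced by $1+\varepsilon$ in conditions 2 and 3. We turn to condition 1.

\begin{proposition}
Let $\alpha>1$ and $1<p<\infty$. Put $C_p=2^{1/p}$ for $p\ne2$, and $C_p=1$ for $p=2$. There are regular $S\in\Mn$ with $\|S\|_p\le(\alpha C_p+o(1))\,n^{-1/(2p)}$, and vectors $\hat c$, such that for large $n$ the SGE is correct on at most a fraction $n^{-2}$ of the systems \eqref{family}.
\end{proposition}
\begin{proof}
Let $N=n-1$. Let $B$ be the $N\times N$ identity if $p\ne2$, and $B=I-\frac1N\one\one^T$ if $p=2$. With $\delta>0$ such that $1+3\delta<\alpha^2$, put
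$$S=\alpha\, n^{-1/(2p)}\begin{bmatrix}0&N^{1/p-1}\one^T\\ \mathbf 0&B\end{bmatrix}+n^{-2}I,\qquad
\hat c=\begin{bmatrix}1+\delta\\-\one\end{bmatrix}.$$
The first row of the block matrix has $p'$-norm one, so for $p\ne 2$ the $p$-norm of that matrix is at most $2^{1/p}$. For $p=2$ it equals one, because $(\one^Ty)^2/N+\|By\|_2^2=\|y\|_2^2$. All eigenvalues of $S$ are positive.

The SGE begins with $j_0=1$ and $\tau_0=1$. But $\sum_js_{1j}s_{jj}\hat c_j\to-\alpha^2$. By Proposition \ref{uniform} and Lemma \ref{drift}, with probability at least $1-n^{-2}$ we have $x^n_1\le1+3\delta-\alpha^2<0$.
\end{proof}

So the constant in condition 1 is sharp for $p=2$. For the other $p$ we have determined it only up to the factor $2^{1/p}$.

It remains to justify the other entries of the table. If all $|s_{ij}|<\frac1{2n}$, or if $\|S\|_p<\frac12n^{-1/p}$, then $\|S\|_\infty<\frac12$, and the SGE is correct for all $\Sigma$ by \cite{Rad16}. These orders are optimal. Let $S$ have the first row $\frac2{n-1}(0,1,\dots,1)$ and zeros elsewhere, so that $\|S\|_p=2(n-1)^{-1/p}$. For $\hat c=(\frac32,-1,\dots,-1)^T$ and $\Sigma=-I$ we get $j_0=1$ and $\tau_0=1$, but $x^n_1=-\frac12$. The failure persists under a small perturbation that makes $S$ regular.

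For the $\infty$-norm, averaging gains nothing. There are regular $2\times2$ systems with norm arbitrarily close to $\frac12$ on which the first sign is wrong \cite[Sec.~5]{Rad16}, \cite[Sec.~6]{RR20}. On a direct sum of $\lfloor n/2\rfloor$ copies, the SGE is correct for at most a fraction $(3/4)^{\lfloor n/2\rfloor}$ of the signatures.

\begin{remark}
Of the sufficient conditions in \cite[Thm.~3.1]{Rad16} and \cite[Thm.~3.1]{RR20} we have used only $\|S\|_\infty<\frac12$. The tridiagonal condition listed there does not hold as stated. For
$$S=\frac25\begin{bmatrix}1&1&0\\1&0&1\\0&1&1\end{bmatrix},\qquad z=\begin{bmatrix}50\\5\\50\end{bmatrix},\qquad\text{we get}\qquad \hat c=\begin{bmatrix}28\\-35\\28\end{bmatrix}.$$
The matrix is symmetric and tridiagonal with $\|S\|_\infty=\frac45$, yet the entry of $\hat c$ of largest modulus has the wrong sign.
\end{remark}

\end{document}
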